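# A Near-Minimax Estimator for Semi-Supervised Regression on Every Graph under Every Test Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a graph when noisy labels are given on an arbitrary set of vertices and the error is measured under an arbitrary test distribution. The regression function lies in an *Orlicz–Sobolev ball*, a family that contains the weighted total variation, $p$-Laplacian and Lipschitz classes. Efficient near-minimax estimators were known for special geometries, and for exponents $p\ge2$ when the test distribution is given in advance. We construct a polynomial-time estimator that does not use the test distribution. On every graph with $n$ vertices, its squared error is within a factor $O(\log^3 n)$ of the minimax risk *for all test distributions simultaneously*, even those chosen after the predictions are made. The estimator solves one linear program that matches label averages over a precomputed family of vertex sets. The main step shows that its error is dominated, at every vertex, by the local estimation rate of a single Lipschitz class of small energy. We also determine the minimax risk up to logarithmic factors. Finally, we show that total variation and Laplacian regularization lose a polynomial factor even with oracle tuning, and that a polynomial loss is unavoidable when the type of smoothness is unknown.

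## 1 Introduction

Graph-based learning assumes that the regression function changes little across most edges. The assumption is expressed by an energy: the Laplacian form [29], its $p$-th power variants [1, 5, 26], or total variation (TV) [10, 18, 24]. Orlicz energies cover all of these by applying a convex function to each edge difference. For fully labeled graphs, minimax rates have been obtained on grids [10, 24] and on bounded-degree trees [18], and Sadhanala, Wang and Tibshirani [24, §2] ask for the rates of TV and Sobolev classes on general graphs. For partly labeled graphs, the theory of $p$-Laplacian learning mainly concerns continuum limits of random geometric graphs [5, 26].

When only some vertices are labeled, the measure that supplies information differs from the measure under which predictions are judged. The two may have disjoint supports, and the second is often unknown during training. Such covariate shift has been studied for Hölder classes [13, 22, 25, 28] and for kernel classes [17]. For a Hölder class, it is essentially enough to be optimal at each point separately. This fails for an energy constraint, because the budget cannot be spent near all points at once. For example, on the first-order $L^2$ Sobolev ball of an interval, the pointwise squared risk is of order $n^{-1/2}$, while the integrated one is of order $n^{-2/3}$.

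In this work, we ask whether one efficient estimator can be nearly minimax on an arbitrary graph, with an arbitrary labeled set, under all test measures. Standard methods do not achieve this. Linear estimators lose a polynomial factor for TV already on grids [24], and we show that regularized least squares loses one under shift. We answer the question affirmatively, for all Orlicz energies, by fitting label averages over balls of many shortest-path metrics. The metrics are generated from edge prices by multiplicative updates.

**Contribution.** Our results fall into two groups.

- We propose the *window estimator*, which needs only shortest-path computations and one linear program. We prove that its $L^s(\nu)$ error is within $O(\log^{1+1/s}n)$ of the minimax error, simultaneously for all test measures $\nu$ and all $1\le s<\infty$. The constant is universal. In particular, it does not depend on degrees, edge weights, the noise level or a density ratio.
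- We show that the minimax risk is governed, up to logarithmic factors, by the hardest Lipschitz subclass. We also show that the radius of the class need not be known, that its shape must be known, and that regularized least squares cannot replace our estimator.

**Organization.** §2 fixes the model. §3 constructs the windows and states the domination theorem. §4 defines the estimator and gives the main result, and §5 derives further properties. Earlier work is compared in §6, and §7 concludes. All proofs appear in Appendix A.

## 2 Preliminaries

This section describes the function classes, the observations and the risk. The letters $C,c$ denote positive universal constants.

**Graph.** Let $G=(V,E)$ be a connected, simple, undirected graph with $n\ge2$ vertices and $m$ edges. Put
$$L:=\lceil 3\log_2(2n)\rceil .$$
Then $L\ge6$, $2^L\ge 8n^3\ge4m$ and $(4/3)^L>2n$. Edge lengths $\ell\in(0,\infty)^E$ define a shortest-path metric $d_\ell$, with closed balls $B_\ell(v,h)$.

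**Functions and measures.** For $g:V\to\mathbb R$ and $e=\{u,v\}$, write $|\nabla g|_e:=|g(u)-g(v)|$. For a finite nonnegative measure $\nu$ on $V$ and $1\le s<\infty$, write $\|g\|_{s,\nu}^s:=\sum_v\nu(v)|g(v)|^s$.

**Young functions.** A Young function is a convex, lower semicontinuous map $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ that is finite at some positive point and is not identically zero. For $a>0$, set $\Phi^{-1}(a):=\max\{t:\Phi(t)\le a\}\in(0,\infty)$. For $t\ge0$ and $0<\theta\le1$,
$$\Phi(\Phi^{-1}(a))\le a,\qquad \Phi(\theta t)\le\theta\Phi(t),\qquad t\le\Phi^{-1}(a)\Big(1+\frac{\Phi(t)}{a}\Big).\tag{1}$$
The last inequality is clear unless $a<\Phi(t)<\infty$. In that case it follows from the second one with $\theta=a/\Phi(t)$.

**Orlicz–Sobolev ball.** Each edge $e$ carries its own Young function $\Phi_e$. Define
$$\mathcal E(\ell):=\sum_{e\in E}\Phi_e(\ell_e),\qquad \mathcal F:=\{f\in\mathbb R^V:\ \mathcal E(|\nabla f|)\le1\}.$$
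The set $\mathcal F$ is convex and symmetric. The choice $\Phi_e(t)=w_et^p$ gives the weighted $p$-Laplacian ball, which is the TV ball for $p=1$. Functions with values in $\{0,\infty\}$ give Lipschitz classes. Huber and exponential energies are also included.

**Observations.** A known nonzero measure $\mu$ on $V$ describes the labels. For an unknown $f\in\mathcal F$, we observe
$$y(v)=f(v)+\frac{\xi(v)}{\sqrt{\mu(v)}}\qquad\text{whenever }\mu(v)>0,$$
where the $\xi(v)$ are independent standard normal variables. Thus $k$ labels of variance $\sigma^2$ at $v$ correspond to $\mu(v)=k/\sigma^2$. Unlabeled vertices have $\mu(v)=0$.

**Minimax risk.** For a test measure $\nu$, let
$$R_s(\nu):=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \big(\mathbb E\|\tilde f-f\|_{s,\nu}^s\big)^{1/s}.$$
The estimators in this infimum may depend on $\nu$ and $s$, and they have no computational restriction.

**Local radius.** For $\tau>0$, define
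$$r^\tau_\ell(v):=\min\{h>0:\ h^2\mu(B_\ell(v,h))\ge\tau^2\}.$$
The minimum exists by right-continuity. This radius balances bias and noise when a $d_\ell$-Lipschitz function is averaged around $v$, as in [7, 25]. We abbreviate $r_\ell:=r^L_\ell$. For $r=r_\ell(v)$, the definition gives
$$\mu(\{u:d_\ell(v,u)<r\})\ \le\ L^2/r^2\ \le\ \mu(B_\ell(v,r)).\tag{2}$$

## 3 Windows: Averaging Sets Built from Edge Prices

Here we build a polynomial-size family of vertex sets, called windows. It depends on $G$, $(\Phi_e)$ and $\mu$. It does not depend on the observed values or on any test measure.

### 3.1 Windows for one price vector

A *price vector* is a vector $q\in\mathbb R^E$ with $\sum_eq_e\le1$ and $q_e\ge1/(4m)$ for all $e$. It represents a guess of how the energy of a function is divided among the edges. For each level $j=0,\dots,L$, define
$$\ell^j_e:=\Phi_e^{-1}(2^jq_e),\qquad r_j:=r_{\ell^j},\qquad W_j(v):=B_{\ell^j}(v,r_j(v)).$$
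The lengths $\ell^j$ are nondecreasing in $j$, and $\mu(W_j(v))>0$ by (2).

Fix a shortest-path tree for $\ell^j$ rooted at $v$, and let $[v,u]$ be its path from $v$ to $u$. Set
$$\theta_{v,j}(e):=\frac{\mu(\{u\in W_j(v):e\in[v,u]\})}{\mu(W_j(v))},\qquad \Delta_j(v):=\sum_e\theta_{v,j}(e)\,\ell^j_e .$$
The number $\Delta_j(v)$ is the mean distance from $v$ to its window, so $\Delta_j(v)\le r_j(v)$. Define the *load vector*
$$\beta_{v,j}(e):=\frac{\theta_{v,j}(e)\,\ell^j_e}{q_e\,\Delta_j(v)},$$
with $\beta_{v,j}:=0$ if $\Delta_j(v)=0$. By construction,
$$\langle\beta_{v,j},q\rangle\le1.\tag{3}$$
We write $\bar g_W:=\mu(W)^{-1}\sum_{u\in W}\mu(u)g(u)$. This average involves only labeled vertices.

**Proposition 3.1 (Bias of a window).** *Let $g\in\mathcal F$ and $x_e:=\Phi_e(|\nabla g|_e)$. For all $v$ and $j$,*
$$|g(v)-\bar g_{W_j(v)}|\le r_j(v)\big(1+2^{-j}\langle\beta_{v,j},x\rangle\big).$$

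See §A.2.1 for the proof.

### 3.2 Choosing the prices

We need a list of price vectors such that every energy vector $x$ produces a small average load for at least one of them. The test measure is unavailable, so we average over vertices using the prices themselves:
$$\bar q(v):=\frac12\sum_{e\ni v}q_e,\qquad \gamma(q):=\frac1L\sum_{j=0}^{L-1}\sum_{v\in V}\bar q(v)\,\beta_{v,j}.\tag{4}$$

Let $T:=mL$ and $w^1_e:=1$ for all $e$. For $k=1,\dots,T$, perform the following steps.

1. Set $\pi^k:=w^k/\sum_ew^k_e$.
2. Let $q^k_e$ be the largest integer power of two not exceeding $\pi^k_e/2+1/(2m)$.
3. Set $w^{k+1}_e:=w^k_e\big(1+\gamma_e(q^k)/(4m)\big)$.

**Proposition 3.2 (Prices).** *Each $q^k$ is a price vector. For every $x\in[0,\infty)^E$ with $\sum_ex_e\le1$, some $k\le T$ satisfies $\langle\gamma(q^k),x\rangle\le10$.*

See §A.2.2 for the proof.

Let $\mathcal W$ consist of all windows $W_j(v)$, for $v\in V$ and $0\le j\le L$, generated by $q^1,\dots,q^T$. Define the seminorm
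$$\|g\|_{\mathcal W}:=\max_{W\in\mathcal W}\sqrt{\mu(W)}\,|\bar g_W|.$$

**Theorem 3.3 (Pointwise domination).** *Let $g\in\mathcal F$ satisfy $\|g\|_{\mathcal W}\le L$. Then there are lengths $\ell\in(0,\infty)^E$ such that*
$$\mathcal E(\ell)\le21L\qquad\text{and}\qquad|g(v)|\le7\,r_\ell(v)\quad\text{for every }v\in V.$$

See §A.2.3 for the proof.

**Discussion.** The proof assigns to each vertex the first level at which its window has small bias. It then combines the lengths of these different levels into one metric. Raising an edge $e$ to level $j$ costs energy at most $2^jq_e$, which is why $\bar q$ is the right weight in (4). The conclusion holds at every vertex, so it can be integrated against any test measure afterwards.

## 4 Window Estimator: One Predictor for All Test Measures

We now fit the window averages and compare the resulting error with the minimax risk.

Let $\mathcal P$ be the set of all $g\in\mathbb R^V$ for which some $x\in[0,\infty)^E$ satisfies
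$$\sum_ex_e\le1,\qquad|\nabla g|_e\le\Phi_e^{-1}(2^{-j})(1+2^jx_e)\quad(e\in E,\ 0\le j\le L).$$
This is a polyhedron, and $\mathcal F\subset\mathcal P\subset5\mathcal F$ by Lemma A.1.

**Definition 4.1 (Window estimator).** The window estimator is a solution of the linear program
$$\hat f\in\operatorname*{arg\,min}_{g\in\mathcal P}\ \|y-g\|_{\mathcal W}.\tag{5}$$

**Computation.** The Young functions are accessed only through the numbers $\Phi_e^{-1}(2^i)$ with $|i|\le L$. Building $\mathcal W$ takes $O(nm\log^2n)$ runs of Dijkstra's algorithm. Because the prices are powers of two, bit lengths stay polynomial when these numbers and $\mu$ are rational. Program (5) has $n+m+1$ variables and $O(nm\log^2n)$ constraints.

The next result shows that the radius in Theorem 3.3 exceeds the minimax risk by at most a logarithmic factor.

**Proposition 4.2 (Lower bound).** *If $\ell\in(0,\infty)^E$ and $\mathcal E(\ell)\le21L$, then for all $\nu$ and $1\le s<\infty$,*
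$$\|r_\ell\|_{s,\nu}\le168L\,(254L)^{1/s}R_s(\nu).$$

See §A.2.4 for the proof.

**Theorem 4.3 (Simultaneous near-minimaxity).** *There is a random variable $\Lambda\ge1$, depending only on the noise, with*
$$\mathbb P(\Lambda>a)\le e^{-4L^2a^2}\qquad(a\ge1),$$
*such that for every $f\in\mathcal F$ and every realization of the noise,*
$$\|\hat f-f\|_{s,\nu}\le C\Lambda\,L^{1+1/s}R_s(\nu)\qquad\text{for all }\nu\text{ and all }1\le s<\infty.\tag{6}$$

See §A.2.5 for the proof.

Call a seminorm $N$ on $\mathbb R^V$ *monotone* if $|g|\le|g'|$ pointwise implies $N(g)\le N(g')$. Examples are the largest error on a given set and the worst root mean squared error among a collection of groups.

**Corollary 4.4 (Expected risk).** *The window estimator satisfies*
$$\sup_{f\in\mathcal F}\ \mathbb E\ \sup_{\nu\ne0}\frac{\|\hat f-f\|^2_{2,\nu}}{R_2(\nu)^2}\le C\log^3n.\tag{7}$$
*Moreover, for every monotone seminorm $N$,*
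$$\sup_{f\in\mathcal F}\mathbb E\,N(\hat f-f)\le C\log^2n\ \inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\,N(\tilde f-f).$$

See §A.2.6 for the proof.

**Remark 4.5 (A logarithm is necessary).** No estimator satisfies (7) with $o(\log n)$ on all instances. Take $\mu\equiv1$ and a ball containing the $n$ functions $\frac12\sqrt{\log n}\,\mathbf 1_{\{v\}}$. Every unit point mass $\nu$ has $R_2(\nu)\le1$. For $n\ge16$, Fano's inequality [27] shows that under one of these functions, the error at some vertex is at least $\frac14\sqrt{\log n}$ with probability at least $1/2$.

**Remark 4.6 (Other noise).** Theorem 4.3 also holds for independent centered $1$-sub-Gaussian variables $\xi(v)$, with $R_s(\nu)$ still denoting the Gaussian minimax risk. Its proof uses the law of the actual noise only in one tail bound.

## 5 Theoretical Properties

This section characterizes the minimax risk and examines which features of the estimator are needed.

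**The hardest Lipschitz subclass.** If $\mathcal E(\ell)\le1$, every function that is $1$-Lipschitz for $d_\ell$ belongs to $\mathcal F$. Define
$$H(\nu):=\sup\big\{\|r^1_\ell\|_{2,\nu}:\ \ell\in(0,\infty)^E,\ \mathcal E(\ell)\le1\big\}.$$

**Proposition 5.1 (Minimax rate).** *For every $\nu$, we have $cH(\nu)/L\le R_2(\nu)\le CL\,H(\nu)$.*

**Unknown radius.** The class $2^i\mathcal F$ is the ball of the Young functions $\Phi_e(\cdot/2^i)$.

**Proposition 5.2 (Adaptation).** *There is one polynomial-time estimator such that, for every $i\in\{0,\dots,n\}$ and $f\in2^i\mathcal F$, the following holds with probability at least $1-(n+1)e^{-4L^2}$: inequality (6) is valid with $\Lambda=1$ and with the minimax risks of $2^i\mathcal F$.*

**Comparison with regularized least squares.** For $\lambda\ge0$, let $\hat f_\lambda$ minimize
$$\sum_v\mu(v)(y(v)-g(v))^2+\lambda\,\mathcal E(|\nabla g|).$$

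**Proposition 5.3 (Oracle tuning is not enough).** *Let $1\le p\le2$. For arbitrarily large $n$, there are a star with a weighted $p$-Laplacian energy, measures $\mu,\nu$ and a function $f\in\mathcal F$ such that, with probability at least $1/2$,*
$$\inf_{\lambda\ge0}\|\hat f_\lambda-f\|^2_{2,\nu}\ge c\,n^{1/3}R_2(\nu)^2.$$

**Unknown Young function.** The test measure and the radius can be left unspecified, but the shape of the energy cannot.

**Proposition 5.4 (No adaptation to the shape).** *For arbitrarily large $n$, there are an unweighted graph, measures $\mu,\nu$, a TV ball and a Lipschitz ball with the following property. For every estimator, the worst-case squared risk on one of the two balls is at least $n/8$ times the squared minimax risk of that ball.*

Propositions 5.1–5.4 are proved in §A.2.7–§A.2.10.

## 6 Related Works and Discussions

We now compare our results with the closest earlier ones and identify the techniques we borrow.

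**Denoising on graphs [10, 18, 24].** These works take both $\mu$ and $\nu$ uniform. Their upper and lower bounds match, up to logarithms, on particular graph families. The upper bound of [18] holds on all connected graphs but is polynomially loose on grids. We allow arbitrary $\mu$ and $\nu$, and compare with the minimax risk of the given instance.

**Efficient estimation over convex sets [11, 20, 21].** For $p\ge2$, the $p$-Laplacian ball is an ellitope, apart from the free additive constant. For a *given* quadratic loss, Juditsky and Nemirovski [11] then provide a linear estimator within a logarithmic factor of minimax. Their factor is smaller than ours, but their estimator depends on $\nu$ and their result excludes $p<2$. Neykov treats certain type-2 bodies [20] and symmetric norm balls [21], and asks for further tractable families. Graph balls with $p<2$ belong to neither class in general. To our knowledge, a guarantee for all test measures at once on general graphs is new even for $p=2$.

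**Covariate shift and loss adaptation [3, 13, 17, 22, 25, 28].** Schmidt-Hieber and Zamolodtchikov [25] bound the error of univariate Lipschitz least squares pointwise by a local radius, and deduce transfer guarantees. Theorem 3.3 gives a bound of this type for energy constraints on any graph, with a metric that depends on the error function. Ma, Pathak and Wainwright [17] show that norm-constrained least squares can be suboptimal under shift; Proposition 5.3 covers the whole regularization path. Cai, Low and Zhao [3] show that simultaneous global and pointwise optimality can cost a logarithm on an interval.

**Techniques.** Fitting finitely many linear statistics in the maximum norm goes back to Nemirovski [19], and (5) is a polyhedral estimate in the sense of [12]. Our contribution there is the choice of statistics and the proof of optimality. The subtree masses in Proposition 3.1, and their pairing with an Orlicz constraint on the gradient, appear in Sobolev and Orlicz–Sobolev transport [14, 15]. Multiplicative updates [2] and edge pricing are standard in oblivious routing [6, 23]. The levels in Theorem 3.3 play the role of the maximal function in pointwise descriptions of Sobolev spaces [9]. The lower bound combines region growing [8, 16] with Assouad's method [27]. Proposition 5.1 parallels the hardest rectangular subproblem of [4].

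## 7 Conclusion

For every graph, labeled set and Orlicz–Sobolev ball, one linear program gives predictions whose squared error is within $O(\log^3n)$ of minimax under all test distributions. The reason is that a function of bounded energy with small window averages is pointwise bounded by the local radius of a single low-energy metric. The best possible factor in (7) lies between $\log n$ and $\log^3n$, and we do not determine it. Whether the windows can be built in nearly linear time also remains open.

## A Auxiliary Results and Detailed Proofs

### A.1 Auxiliary results

**Lemma A.1 (Polyhedral approximation).** *We have $\mathcal F\subset\mathcal P\subset5\mathcal F$.*

*Proof.* For $g\in\mathcal F$, take $x_e=\Phi_e(|\nabla g|_e)$ and apply (1) with $a=2^{-j}$. This shows $g\in\mathcal P$.

Conversely, let $g\in\mathcal P$, with associated vector $x$. For each edge, take the largest $j\le L$ with $2^{-j}\ge x_e$. Then $|\nabla g|_e\le2\Phi_e^{-1}(2^{-j})$ and $2^{-j}\le2x_e+2^{-L}$. Hence
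$$\mathcal E(|\nabla g|/2)\le2+m2^{-L}\le5/2.$$
By (1), $\mathcal E(|\nabla g|/5)\le1$. ∎

**Lemma A.2 (Assouad's method).** *Let $\psi_1,\dots,\psi_k\ge0$ have disjoint supports and satisfy $\|\psi_i\|_{2,\mu}\le1$. Suppose that $\sum_i\varepsilon_i\psi_i\in\mathcal F$ for all $\varepsilon\in\{-1,1\}^k$. Then*
$$\sum_i\|\psi_i\|^s_{s,\nu}\le(4R_s(\nu))^s.$$

*Proof.* Draw $f=\sum_i\varepsilon_i\psi_i$ with independent uniform signs, and let $\tilde f$ be any estimator. Fix $i$ and a vertex $v$ with $\psi_i(v)>0$, and condition on the other signs.

After multiplying each $y(u)$ by $\sqrt{\mu(u)}$, the two possible laws $P_\pm$ of the data are Gaussian with identity covariance. Their means are at distance at most $2$. Therefore
$$\int\min(dP_+,dP_-)\ge2\,\mathbb P(\mathcal N(0,1)>1)>1/4.$$
Since $|a-\psi_i(v)|+|a+\psi_i(v)|\ge2\psi_i(v)$ for all real $a$, we get $\mathbb E|\tilde f(v)-f(v)|\ge\psi_i(v)/4$. By Jensen's inequality, $\mathbb E|\tilde f(v)-f(v)|^s\ge(\psi_i(v)/4)^s$. Sum against $\nu$, and bound the average over $f$ by the supremum. ∎

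**Lemma A.3 (Separated bumps).** *Let $\ell\in(0,\infty)^E$, $\nu\ne0$ and $1\le s<\infty$. There are finitely many vertices $v_i$, sets $A_i\subset V$ and functions $\psi_i\ge0$ such that, with $h_i:=r_\ell(v_i)$:*

*(a) $\|r_\ell\|^s_{s,\nu}\le2\sum_i\nu(A_i)h_i^s$.*

*(b) $A_i\subset B_\ell(v_i,h_i/2)$, $\ \psi_i=h_i/(4L)$ on $A_i$, and $\|\psi_i\|_{2,\mu}\le1$.*

*(c) The $\psi_i$ have disjoint supports, and $\sum_i\varepsilon_i\psi_i$ is $1$-Lipschitz for $d_\ell$ whenever all $\varepsilon_i\in\{-1,0,1\}$.*

*Proof.* Write $d=d_\ell$ and $S=\|r_\ell\|^s_{s,\nu}>0$. The measure
$$\omega(v):=\nu(v)r_\ell(v)^s+S/n$$
has total mass $2S$. Start with $U=V$, and repeat the following step until $U$ is empty.

Choose $v_i\in U$ with the largest value of $r_\ell$. Put $\delta_i:=h_i/(2L)$ and $U_k:=U\cap B_\ell(v_i,k\delta_i)$. We have $\omega(U_0)\ge S/n$, $\omega(U_L)\le2S$ and $(4/3)^L>2n$. Hence some $0\le k\le L-1$ satisfies $\omega(U_{k+1})\le\frac43\omega(U_k)$. Set $A_i:=U_k$ and $D_i:=U_{k+1}$, and remove $D_i$ from $U$.

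The sets $D_i$ partition $V$, and $\omega(D_i\setminus A_i)\le\omega(D_i)/4$. The vertices outside $\bigcup_iA_i$ therefore contribute at most $S/2$ to $S$. Since $r_\ell\le h_i$ on $A_i$, this proves (a).

Define
$$\psi_i:=\big(\delta_i/2-d(\cdot,A_i)\big)_+ .$$
Its maximum is $h_i/(4L)$, attained on $A_i$. Its support lies within distance $L\delta_i=h_i/2$ of $v_i$. By (2), the support has $\mu$-mass at most $L^2/h_i^2$, so $\|\psi_i\|_{2,\mu}\le1/4$. This proves (b).

For $i<i'$, the construction gives
$$d(A_i,A_{i'})>\delta_i\ge(\delta_i+\delta_{i'})/2.$$
Thus the supports are disjoint. If $\psi_i(u)>0$ and $\psi_{i'}(u')>0$, then
$$\psi_i(u)+\psi_{i'}(u')\le d(A_i,A_{i'})-d(u,A_i)-d(u',A_{i'})\le d(u,u').$$
Any other pair of vertices meets at most one support, and each $\psi_i$ is $1$-Lipschitz. This proves (c). ∎

### A.2 Detailed proofs

#### A.2.1 Proof of Proposition 3.1

Bound $|g(v)-g(u)|$ by the sum of the edge differences along $[v,u]$, and average over $u\in W_j(v)$. This gives
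$$|g(v)-\bar g_{W_j(v)}|\le\sum_e\theta_{v,j}(e)\,|\nabla g|_e.$$
By (1) with $a=2^jq_e$, we have $|\nabla g|_e\le\ell^j_e(1+2^{-j}x_e/q_e)$. The sum is therefore at most $\Delta_j(v)(1+2^{-j}\langle\beta_{v,j},x\rangle)$. Finally, $\Delta_j(v)\le r_j(v)$. ∎

#### A.2.2 Proof of Proposition 3.2

Rounding down to a power of two loses at most a factor $2$. Hence $\sum_eq^k_e\le1$ and $q^k_e\ge\pi^k_e/4+1/(4m)$, so $q^k$ is a price vector.

Write $\gamma^k=\gamma(q^k)$. By (3) and (4), $\langle\gamma^k,q^k\rangle\le1$. It follows that $0\le\gamma^k_e\le4m$ and $\langle\gamma^k,\pi^k\rangle\le4$. Each update thus multiplies the total weight by at most $1+1/m$, and
$$\sum_ew^{T+1}_e\le m\exp(T/m)=m\exp(L).$$
Since $1+a\ge2^a$ on $[0,1]$, every edge $e$ satisfies
$$\frac1{4m}\sum_{k=1}^T\gamma^k_e\le\log_2w^{T+1}_e\le\log_2m+\frac{L}{\ln2}\le\frac52L.$$
Hence $T^{-1}\sum_k\gamma^k_e\le10$ for all $e$. The average of $\langle\gamma^k,x\rangle$ over $k$ is then at most $10$, and so is its minimum. ∎

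#### A.2.3 Proof of Theorem 3.3

Put $x_e=\Phi_e(|\nabla g|_e)$. By Proposition 3.2, choose $q=q^k$ with $\langle\gamma(q),x\rangle\le10$. All objects below refer to this $q$.

**Step 1: a level for each vertex.** Since $x_e\le1\le4mq_e$, inequality (3) gives $\langle\beta_{v,L},x\rangle\le4m\le2^L$. We can therefore define
$$j(v):=\min\{j\in\{0,\dots,L\}:\ \langle\beta_{v,j},x\rangle\le2^j\}.$$
The assumption $\|g\|_{\mathcal W}\le L$ and (2) imply $|\bar g_{W_j(v)}|\le r_j(v)$ for all $j$. Together with Proposition 3.1, this yields
$$|g(v)|\le3\,r_{j(v)}(v).\tag{8}$$
If $j(v)\ge1$, minimality gives $2^{j(v)}<2\langle\beta_{v,j(v)-1},x\rangle$. So in all cases
$$2^{j(v)}\le1+2\sum_{j=0}^{L-1}\langle\beta_{v,j},x\rangle.$$
Summing against $\bar q$, which has total mass at most one, we obtain
$$\sum_v\bar q(v)2^{j(v)}\le1+2L\langle\gamma(q),x\rangle\le1+20L.\tag{9}$$

**Step 2: one metric.** For $e=\{u,v\}$, set
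$$j(e):=\min\{j(u),j(v)\},\qquad\ell_e:=\max\big\{|\nabla g|_e,\ \ell_e^{j(e)}\big\}.$$
Then $\Phi_e(\ell_e)\le x_e+2^{j(e)}q_e$, and $2^{j(e)}\le(2^{j(u)}+2^{j(v)})/2$. By (9),
$$\mathcal E(\ell)\le1+\sum_v\bar q(v)2^{j(v)}\le2+20L\le21L.$$
Moreover, $g$ is $1$-Lipschitz for $d_\ell$.

**Step 3: domination.** Fix $v$ with $g(v)\ne0$, and let $0<h<|g(v)|/7$. Put $B=B_\ell(v,h)$. Choose $u\in B$ with the smallest level, and write $j=j(u)$.

The Lipschitz property gives $|g(u)|\ge|g(v)|-h>6h$. By (8), $r_j(u)>2h$.

Every vertex of $B$ is joined to $v$ by a $d_\ell$-shortest path, and this path stays in $B$. Each of its edges has $j(e)\ge j$, and hence $\ell_e\ge\ell^j_e$. Therefore
$$B\subset B_{\ell^j}(v,h)\subset B_{\ell^j}(u,2h).$$
Since $2h<r_j(u)$, the definition of $r_j$ gives $(2h)^2\mu(B)<L^2$. In particular $h^2\mu(B)<L^2$, so $r_\ell(v)>h$. Letting $h$ increase to $|g(v)|/7$ proves the claim. ∎

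#### A.2.4 Proof of Proposition 4.2

Assume $\nu\ne0$, write $R=R_s(\nu)$, and apply Lemma A.3. Let $\eta_i$ be the sum of $\Phi_e(\ell_e)$ over the edges with an endpoint in the support of $\psi_i$. An edge meets at most two supports, so $\sum_i\eta_i\le42L$.

**Indices with $\eta_i\le1$.** Start from singletons, and merge two groups whenever their combined $\eta$-sum is at most $1$. At the end, all groups but at most one have sum greater than $1/2$. So there are at most $84L+1\le85L$ groups.

Fix a group $I$ and a signed sum $g=\sum_{i\in I}\varepsilon_i\psi_i$. By Lemma A.3(c), $|\nabla g|_e\le\ell_e$ for all $e$. Also $|\nabla g|_e=0$ unless $e$ meets a support indexed by $I$. Hence $\mathcal E(|\nabla g|)\le\sum_{i\in I}\eta_i\le1$. Lemmas A.2 and A.3(b) now give
$$\sum_{i\in I}\nu(A_i)h_i^s\le(16LR)^s.\tag{10}$$

**Indices with $\eta_i>1$.** There are at most $42L$ of these. For each one, consider
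$$\varphi_i:=\frac{\big(h_i-d_\ell(\cdot,v_i)\big)_+}{21L}.$$
By (1), $\mathcal E(|\nabla\varphi_i|)\le\mathcal E(\ell)/(21L)\le1$. By (2), $\|\varphi_i\|_{2,\mu}\le1/21$. By Lemma A.3(b), $\varphi_i\ge h_i/(42L)$ on $A_i$. Applying Lemma A.2 to this single function gives
$$\nu(A_i)h_i^s\le(168LR)^s.\tag{11}$$

Combining (10) and (11) with Lemma A.3(a), we obtain
$$\|r_\ell\|^s_{s,\nu}\le2(85L+42L)(168LR)^s=254L\,(168LR)^s.\qquad∎$$

#### A.2.5 Proof of Theorem 4.3

Let $Z:=\|y-f\|_{\mathcal W}$ and $\Lambda:=\max\{1,Z/(3L)\}$. For each window $W$, the variable $\sqrt{\mu(W)}(\bar y_W-\bar f_W)$ is standard normal. Furthermore,
$$2|\mathcal W|\le2nm\,L(L+1)\le4^L\le e^{L^2/2}.$$
For $a\ge1$, a union bound gives
$$\mathbb P(\Lambda>a)\le e^{L^2/2-9L^2a^2/2}\le e^{-4L^2a^2}.$$

By Lemma A.1, $f$ is feasible in (5). Hence $\|y-\hat f\|_{\mathcal W}\le Z$ and $\|\hat f-f\|_{\mathcal W}\le2Z$. The same lemma gives $\hat f-f\in6\mathcal F$. Thus $g:=(\hat f-f)/(6\Lambda)$ belongs to $\mathcal F$ and satisfies $\|g\|_{\mathcal W}\le L$. Theorem 3.3 provides lengths $\ell$ with
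$$\mathcal E(\ell)\le21L,\qquad|\hat f-f|\le42\Lambda\,r_\ell\ \text{ on }V.\tag{12}$$
Proposition 4.2 is deterministic and holds for all such $\ell$, all $\nu$ and all $s$. Applying it to (12) proves (6). ∎

#### A.2.6 Proof of Corollary 4.4

The tail bound in Theorem 4.3 implies $\mathbb E\Lambda^2\le2$. Squaring (6) with $s=2$ gives (7).

For the second claim, fix a realization and let $g=\hat f-f$. By the Hahn–Banach theorem, some $a\in\mathbb R^V$ satisfies $\langle a,g\rangle=N(g)$ and $\langle a,g'\rangle\le N(g')$ for all $g'$. Put $\nu=|a|$. Monotonicity gives
$$\|g'\|_{1,\nu}=\langle a,\operatorname{sign}(a)|g'|\rangle\le N(g')\qquad\text{for all }g'.$$
Hence $R_1(\nu)$ is at most the minimax risk $R_N$ under the loss $N$. By (6),
$$N(g)\le\|g\|_{1,\nu}\le C\Lambda L^2R_N.$$
Taking expectations finishes the proof. ∎

#### A.2.7 Proof of Proposition 5.1

Assume $\nu\neq0$, and let $\mathcal E(\ell)\le1$. All signed sums of the bumps in Lemma A.3 then lie in $\mathcal F$, so (10) holds with $I$ the set of all indices. Since $r^1_\ell\le r_\ell$, we get $\|r^1_\ell\|_{2,\nu}\le16\sqrt2\,L\,R_2(\nu)$. This is the lower bound.

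For the upper bound, take $\ell$ from (12) and put $\ell'=\ell/(21L)$. Then $\mathcal E(\ell')\le1$, and rescaling the balls gives
$$r_\ell\le r^{21L}_\ell=21L\,r^1_{\ell'}.$$
Hence $\|\hat f-f\|_{2,\nu}\le C\Lambda L\,H(\nu)$. It remains to use $\mathbb E\Lambda^2\le2$. ∎

#### A.2.8 Proof of Proposition 5.2

Let $\mathcal W^*$ be the union of the window families of the classes $2^i\mathcal F$, for $0\le i\le n$. Find the least such $i$ for which some $g\in2^i\mathcal P$ satisfies $\|y-g\|_{\mathcal W^*}\le3L$, and output that $g$. Output $0$ if there is none.

With probability at least $1-(n+1)e^{-4L^2}$, we have $\|y-f\|_{\mathcal W^*}\le3L$. Suppose that this holds and that $f\in2^i\mathcal F$. The selected index is then at most $i$. The sets $2^i\mathcal P$ are nested, so the output $g$ lies in $2^i\mathcal P$. Thus $(g-f)/6$ belongs to $2^i\mathcal F$ and has $\mathcal W^*$-seminorm at most $L$. Apply Theorem 3.3 and Proposition 4.2 to the class $2^i\mathcal F$. ∎

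#### A.2.9 Proof of Proposition 5.3

Let $K$ be a large integer and $M=K^6$. Take a star with center $o$ and leaves $u,v_1,\dots,v_M$, so that $n=M+2$. Set
$$\Phi_{ou}(t)=(t/K)^p,\qquad\Phi_{ov_i}(t)=t^p/(64K^2).$$
Let $\mu=1$ on the leaves and $\mu(o)=400M$. Let $\nu(u)=K^4$, $\nu(v_i)=1$ and $\nu(o)=0$.

Since $p\le2$, every $f\in\mathcal F$ satisfies $\sum_i(f(v_i)-f(o))^2\le(64K^2)^{2/p}$. Estimating $f(u)$ by $y(u)$ and each $f(v_i)$ by $y(o)$ therefore shows that
$$R_2(\nu)^2\le K^4+(64K^2)^{2/p}+1\le CK^4.$$

Now let $f=K\mathbf 1_{\{u\}}\in\mathcal F$. With probability tending to one as $K\to\infty$, all of the following hold:

- $|y(o)|\le1/10$ and $|y(u)-K|\le K/10$;
- $\sum_{v\ne o}(y(v)-y(o))^2\le4M$;
- at least $M/4$ indices $i$ satisfy $|y(v_i)|\ge1$.

Work on this event, fix any $\lambda\ge0$, and put $z=\hat f_\lambda(o)$. Comparing the objective with its value at the constant function $y(o)$ gives $400M(z-y(o))^2\le4M$. Hence $|z|\le1/5$. Given $z$, each leaf value minimizes its own part of the objective.

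**Case $\lambda\le32K^2$.** Suppose that $|y(v_i)|\ge1$ and $|\hat f_\lambda(v_i)|<1/2$. The derivative of the squared term at this leaf then has absolute value greater than $1$. Since $|\hat f_\lambda(v_i)-z|<1$, every subgradient of its penalty has absolute value at most $\lambda p/(64K^2)\le1$. This contradicts optimality. So at least $M/4$ leaves have error at least $1/2$, and the squared loss is at least $K^6/16$.

**Case $\lambda>32K^2$.** Comparing with the choice $g(u)=z$ gives
$$\lambda\big(|\hat f_\lambda(u)-z|/K\big)^p\le(y(u)-z)^2\le2K^2.$$
Thus $|\hat f_\lambda(u)-z|\le16^{-1/p}K\le K/4$. The error at $u$ is at least $K/2$, and the squared loss is at least $K^6/4$.

In both cases, the ratio to $R_2(\nu)^2$ is at least a constant times $K^2$, which is of order $n^{1/3}$. ∎

#### A.2.10 Proof of Proposition 5.4

We use a standard example of the conflict between congestion and path length in routing. Let $k\ge3$. Join a vertex $v$ to a vertex $a$ by one edge, and to a vertex $b$ by $k$ internally disjoint paths of $k$ edges each. Then $n=k(k-1)+3\le k^2$. Put $\mu(a)=\mu(b)=k^2$ and $\mu=0$ elsewhere, and let $\nu$ be the unit mass at $v$. Consider
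$$\mathcal F_1=\Big\{f:\sum_e|\nabla f|_e\le1\Big\},\qquad\mathcal F_\infty=\Big\{f:\max_e|\nabla f|_e\le1/k\Big\}.$$
On $\mathcal F_1$ we have $|f(v)-f(b)|\le1/k$, and on $\mathcal F_\infty$ we have $|f(v)-f(a)|\le1/k$. The estimators $y(b)$ and $y(a)$, respectively, show that both squared minimax risks are at most $2/k^2$.

Let $f_1=1-\mathbf 1_{\{a\}}\in\mathcal F_1$. Let $f_\infty\in\mathcal F_\infty$ vanish at $a$ and $v$, and increase linearly to $1$ along each path from $v$ to $b$. The two functions agree at $a$ and $b$, so they induce the same law of the data. They differ by $1$ at $v$. Every estimator therefore has squared risk at least $1/4$ at one of them, and the ratio to the squared minimax risk is at least $k^2/8\ge n/8$. ∎
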